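# A short proof of Lasso consistency in the extended factor-augmented vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang (2016) states that the Lasso, with principal components as unpenalized regressors, is consistent for prediction and in $L_1$ norm in an extended factor-augmented vector autoregression. We give a short, self-contained proof, including the factor asymptotics. One matrix identity controls the principal components, and the sum of two inequalities controls the Lasso. Prediction consistency needs no restricted eigenvalue condition. The original statement leaves three conditions to its surrounding text and proof. We make them explicit, weaken each, and show by counterexamples that none can be omitted.

**Keywords:** Factor-augmented Forecasting, Principal Component, Lasso, Restricted Eigenvalues, Consistency

## 1 Introduction

### 1.1 Background

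A forecaster with many time series can summarize them by principal components (Stock and Watson (2002); Bai and Ng (2002)) or select among them by the Lasso (Bickel et al. (2009); Kock and Callot (2015)). Kneip and Sarda (2011) combine the two methods for independent observations. Pang (2016) does so in an extended factor-augmented vector autoregression (EFAVAR). The main result there, Theorem 2, asserts that the fitted values and the coefficients are consistent. It rests on Theorem 1, which concerns the factors.

The closest later analyses are Beyhum and Striaukas (2023) and Babii et al. (2026). Both project out the estimated factors. They then measure the cost by two quantities, the signal that the projection misses and the noise that it retains. We borrow this device. The proof of Babii et al. (2026) is the simplest one we know for an estimator of this kind.

### 1.2 Motivation

The original argument uses five lemmas and imports its concentration bound. It also places the Lasso error in the restricted eigenvalue cone by discarding an $o_p(1)$ term. That step is not valid, because the term must be compared with a penalty that also tends to zero. Babii et al. (2026) keep the term and separate two cases. However, they assume restricted eigenvalues for a design that depends on the estimated factors, and they do not bound the error in the factor coefficients. Their result therefore does not contain Pang's.

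### 1.3 Goals and contributions

We prove both theorems. The only outside result used in the two proofs, beyond elementary inequalities, is Weyl's inequality.

The scope needs to be stated plainly. Read with its displayed hypotheses alone, Pang's Theorem 2 is false. Three more conditions appear around it:

1. The regime $N>T$ is announced in the paragraphs leading to the theorem.
2. A lower bound on the restricted eigenvalue of the full design, factors included, is introduced in the proof.
3. Gaussian innovations are inherited with the bound quoted from Kock and Callot (2015).

We prove the theorem, with the same penalty and growth rates, under weaker forms of these conditions. The prediction statement needs only the third. The factor estimate is the one analysed in Pang's appendix; other estimates are discussed after Theorem 2.

### 1.4 Layout

Section 2 gives the model, assumptions and theorems. Section 3 compares proofs and presents the counterexamples, and section 4 concludes. Appendix A proves the theorems, and Appendix B verifies the examples.

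## 2 Economic framework

### 2.1 Models

#### 2.1.1 Factor models

The observed vector $X_t\in\mathbb R^N$ follows
$$\tilde X_t:=X_t-\Gamma(L)X_{t-1}=\Lambda F_t+u_t .$$
Here $F_t\in\mathbb R^r$ is latent, $r$ is fixed, and $\Gamma(L)$ is a diagonal lag polynomial. Stacking the dates $0,\dots,T-1$ as rows gives $\tilde X=F\Lambda'+U$.

#### 2.1.2 Forecasting models

Let $W_t$ collect the $p$ most recent values of $X_t$ and of the scalar target $y_t$, so that it has $m=(N+1)p$ entries. The target satisfies $y_t=A'F_{t-1}+B'W_{t-1}+\varepsilon_t$ for $t=1,\dots,T$. In stacked form,
$$y=FA+WB+\varepsilon=Z\Omega+\varepsilon,\qquad Z=(F,W),\quad \Omega=(A',B')' .$$
The support of $B$ is $J$, and $s=|J|$.

### 2.2 Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Put $\|x\|_T=\|x\|/\sqrt T$ and $\langle x,z\rangle=x'z/T$. A superscript $j$ denotes the $j$th column of a matrix. Let $\sigma_\varepsilon>0$ be the fixed variance of $\varepsilon_t$, and let $\sigma_T$ be the largest variance among $\varepsilon_t$ and the entries of $Z_t$. Limits are taken as $N,T\to\infty$.

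**Assumptions 1 (A.1)** There is a constant $C$ such that, for large $N$ and all dates $t,h$,

(a) $\sum_{l}|E(u_t'u_l)|\le CN$;

(b) $\sum_{i,j}|E(u_{it}u_{jt})|\le CN$;

(c) $\sum_{i,j}|\operatorname{cov}(u_{it}u_{ih},u_{jt}u_{jh})|\le CN$.

**Assumptions 2 (A.2)**

(a) $E(F_tF_t')=\Sigma$ is diagonal with $\Sigma_{11}>\dots>\Sigma_{rr}>0$, and $F'F/T\xrightarrow{p}\Sigma$;

(b) $\Lambda'\Lambda/N\to I_r$, and the entries of $\Lambda$ are uniformly bounded.

**Assumptions 3 (A.3)**

(a) $\|\varepsilon\|_T^2\xrightarrow{p}\sigma_\varepsilon$;

(b) each entry of $Z'\varepsilon/T$ tends to zero in probability;

(c) $\|\Omega\|_1=O(1)$.

These are Pang's assumptions. Of A.3 we use only part (c). The next assumption replaces Gaussianity. Let $\mathcal F_t$ be generated by the whole paths of $F$ and $X$, together with $y_h$ for $h\le t$.

**Assumptions 4 (A.4)** There is a constant $K$ such that, for all $t$, $j$ and real $c$,
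$$E\exp(W_{tj}^2/K)\le2,\qquad E[\exp(c\varepsilon_t)\mid\mathcal F_{t-1}]\le\exp(Kc^2).$$

Kock and Callot (2015, Assumption 1) work with a stationary VAR driven by i.i.d. Gaussian innovations. In the EFAVAR, $\varepsilon_t$ is independent of the other innovations, and $y$ does not enter the equations for $F$ and $X$. In their setting $\varepsilon_t$ is therefore independent of $\mathcal F_{t-1}$, and A.4 follows from $\sup\sigma_T<\infty$.

### 2.3 Estimates

#### 2.3.1 Factor estimates and consistency

Fix $\hat r\ge r$. As in Pang's appendix, let $\hat\Lambda$ hold the $\hat r$ leading eigenvectors of $\tilde X'\tilde X$, scaled so that $\hat\Lambda'\hat\Lambda/N=I$, and set $\hat F=\tilde X\hat\Lambda/N$. Let $P$ be the orthogonal projection onto the column space of $\hat F$. Put $M=I-P$ and $\delta=\|MF\|_T$.

**Theorem 1.** Under A.1 and A.2, the signs of the columns of $\hat F$ can be chosen so that

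(a) $\hat F_{tj}-F_{tj}\xrightarrow{p}0$ for each $t$ and $j\le r$;

(b) $\|\hat F^j-F^j\|_T\xrightarrow{p}0$ for $j\le r$;

(c) $\|\hat F^j\|_T\xrightarrow{p}0$ for $r<j\le\hat r$;

(d) $\delta^2=O_p(N^{-1}+T^{-1})$.

Parts (a)–(c) are Pang's Theorem 1. The rate in (d) is that of Bai and Ng (2002). We keep this choice of signs from now on.

#### 2.3.2 Forecast estimates and accuracy

Put $\hat Z=(\hat F,W)$, and let $\hat\Omega=(\hat A',\hat B')'$ be any minimizer of
$$\|y-\hat FA-WB\|_T^2+2\lambda_T\|B\|_1 \tag{1}$$
over $A$ and $B$.

The restricted eigenvalue $\kappa_Z(d)$ is the infimum of $\|Z\Delta\|_T/\|\Delta_D\|$ over $|D|\le d$ and $\Delta\ne0$ with $\|\Delta_{D^c}\|_1\le3\|\Delta_D\|_1$. Define $\kappa_W(d)$ in the same way. Pang's proof takes both $\kappa_W(s)$ and $\kappa_Z(s+r)$ to exceed a constant $\kappa>0$. We need less.

**Condition RE.** There are constants $\theta,\kappa>0$ such that, with probability tending to one,
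$$\theta\|\alpha\|_1+\|v_J\|_1\le\tfrac13\|v_{J^c}\|_1+\frac{\sqrt{r+s}}{\kappa}\,\|F\alpha+Wv\|_T\quad\text{for all }\alpha\in\mathbb R^r,\ v\in\mathbb R^m. \tag{2}$$

The bound $\kappa_Z(s+r)\ge\kappa$ implies (2) with $\theta=1$. To see this, let $\Delta=(\alpha',v')'$ and let $D$ consist of $J$ and the factor coordinates. Outside the cone, the first term on the right of (2) suffices. Inside it, the second suffices, because $\|\Delta_D\|_1\le\sqrt{r+s}\,\|\Delta_D\|$.

**Theorem 2.** Let
$$\lambda_T=\sqrt{8\ln(1+T)^5\ln(1+N)^4\ln(1+p)^2\ln(N^2p)\,\sigma_T^4/T}.$$
Suppose that $N,p=O(e^{T^a})$ and $s=O(T^b)$, where $a,b\ge0$ and $7a+2b<1$. Assume A.1–A.4 and $\sup\sigma_T<\infty$.

(a) For every fixed $\hat r\ge r$,
$$T^{-1}\|\hat Z\hat\Omega-Z\Omega\|^2=O_p(\lambda_T+N^{-1})=o_p(1).$$

(b) Suppose also that RE holds and that $N>T$, or more generally that $N\lambda_T\to\infty$. Take $\hat r=r$, so that $\hat\Omega$ and $\Omega$ have the same dimension. Then
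$$\|\hat\Omega-\Omega\|_1\xrightarrow{p}0 .$$

**Other factor estimates.** Like Pang's appendix, Theorem 1 uses the true filter $\Gamma(L)$. Pang's main text suggests fitting the filter by least squares, but A.1 and A.2 do not identify it. If $U=0$ and $\Gamma=0$, then $X_t-\gamma X_{t-1}$ is fitted exactly by the factors $F_t-\gamma F_{t-1}$ for every $\gamma$.

Our proof of Theorem 2 nevertheless applies to any $\hat F$ that is computed from $X$ and satisfies Theorem 1(b). Since then $\delta\xrightarrow{p}0$, the convergence in part (a) needs nothing more. Part (b) needs $\delta^2=o_p(\lambda_T)$ in place of the condition on $N$.

## 3 Results

### 3.1 Comparison of proofs

Babii et al. (2026) treat panels and a sparse-group penalty, which account for part of the length of their proof. The table compares only the steps that the two problems share.

| Step | Babii et al. (2026) | This paper |
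|---|---|---|
| Rate for $\delta$ | Rotation matrix, three-term expansion, then a perturbation bound for projections | Multiply identity (4) by $M$ |
| Retained noise $P\varepsilon$ | Hanson–Wright inequality | One second moment |
| $L_1$ error | Two cases, inside and outside a cone | Add two inequalities |
| Design condition | Assumed for the estimated design $MW$ | Assumed for the true design, and not needed for prediction |
| Factor coefficients | Not bounded | Covered by the same inequality |

The ingredients have precedents:

- Comparing $\tilde X$ with its projection on the true loadings is the idea behind the one-sided bounds of Cai and Zhang (2018). Luo et al. (2020) bound the missed signal directly.
- The moment bound for $UU'$ is Lemma 1 of Bai and Ng (2020).
- Inequality (2) is a robust null space property (Foucart and Rauhut (2013)). Foucart et al. (2020) apply this property to the Lasso.
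- Part (a) uses the standard slow-rate argument, as in Kock and Callot (2015, Theorem 1).
- An $L_1$ bound of the form $s\lambda_T+\delta^2/\lambda_T$ appears in Babii et al. (2026, Theorem 1).

### 3.2 Examples

**Proposition 1.** In each of the following cases there is a model that satisfies A.1–A.3, $\sup\sigma_T<\infty$ and the growth conditions of Theorem 2.

(A) *Too few series.* The model is Gaussian, the restricted eigenvalues of $W$ and $Z$ are bounded away from zero, and $N\lambda_T\to0$. Conclusion (b) fails.

(B) *Restricted eigenvalues for $W$ only.* The model is Gaussian, $N>T$, and $\kappa_W(s)$ is bounded away from zero. The parameter $\Omega$ is not identified, so conclusion (b) fails.

(C) *No tail condition.* The restricted eigenvalues of $W$ and $Z$ are bounded away from zero, and $N>T$. Conclusion (a) fails.

All three examples start from the design of Pang's Monte Carlo study. Example (A) shows that the threshold $N\asymp1/\lambda_T$ in Theorem 2(b) has the right order.

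The freedom to take $\theta<1$ in RE also matters. When $\Gamma=0$, Pang's condition on $\kappa_Z$ never holds, whereas RE can hold. This is checked at the end of Appendix B.

## 4 Conclusions

The EFAVAR Lasso is consistent for prediction under sub-Gaussian tails, with no restricted eigenvalue condition. Its coefficients are consistent when the true design satisfies RE and $N\lambda_T\to\infty$, which includes the regime $N>T$ for which the method was proposed. Both facts follow from one basic inequality and a direct bound on the part of the factors that the principal components miss.

## Appendices

### A Proofs

We use Weyl's inequality: the ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. For vectors and matrices, $o_p(1)$ refers to the Euclidean or Frobenius norm.

**Theorem 1**

*Proof:* Put $Y=\tilde X/\sqrt{NT}$, $V=U/\sqrt{NT}$ and $\eta=\|VV'\|_{op}$. Let $Q=\Lambda(\Lambda'\Lambda)^{-1/2}$, which has orthonormal columns. By A.1(a) and (c),
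$$E\eta^2\le(NT)^{-2}\sum_{t,h}\big\{[E(u_t'u_h)]^2+\operatorname{var}(u_t'u_h)\big\}\le C^2/T+C/N .$$
By A.1(b) and A.2(b), $E\|\Lambda'u_t\|^2=O(N)$, and so $E\|VQ\|^2=O(1/N)$. The matrix
$$G:=YQ=T^{-1/2}F(\Lambda'\Lambda/N)^{1/2}+VQ \tag{3}$$
therefore satisfies $G=F/\sqrt T+o_p(1)$ and $G'G\xrightarrow{p}\Sigma$. Since $\Lambda'(I-QQ')=0$,
$$YY'=GG'+R,\qquad R=V(I-QQ')V',\qquad \|R\|_{op}\le\eta . \tag{4}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $YY'$. By Weyl's inequality, $\mu_j\xrightarrow{p}\Sigma_{jj}$ for $j\le r$, and $\mu_j\le\eta$ for $j>r$. The vector $f_j=\hat F^j/\sqrt T$ satisfies $YY'f_j=\mu_jf_j$ and $\|f_j\|^2=\mu_j$. This proves (c).

The projection $M$ removes the leading eigenvectors of $YY'$, so $\|MYY'\|_{op}\le\mu_{r+1}\le\eta$. By (4), $\|MGG'\|_{op}\le2\eta$. Multiplying on the right by $G(G'G)^{-1}$ gives $\|MG\|=O_p(\eta)$. Then (3) gives $\delta=O_p(\eta+\|VQ\|)$, which is (d).

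For $j\le r$, (4) gives $(YY'-\Sigma_{jj}I)G^j=o_p(1)$. Every eigenvalue other than $\mu_j$ stays away from $\Sigma_{jj}$. Expanding $G^j$ in an orthonormal eigenbasis thus shows that it lies within $o_p(1)$ of the line through $f_j$. Both vectors have squared length tending to $\Sigma_{jj}$, so one choice of sign gives $f_j=G^j+o_p(1)$. This proves (b).

Finally, (b) and $\|V\|_{op}=\sqrt\eta\xrightarrow{p}0$ give
$$\hat\Lambda^j/\sqrt N=Y'f_j/\mu_j=\Lambda^j/\sqrt N+o_p(1). \tag{5}$$
Since $\|\tilde X_t\|=O_p(\sqrt N)$ and $\|\Lambda'u_t\|=O_p(\sqrt N)$, we obtain $\hat F_{tj}=\tilde X_t'\Lambda^j/N+o_p(1)=F_{tj}+o_p(1)$. This proves (a). □

**Lemma 1** Under A.4, $\|P\varepsilon\|_T^2=O_p(1/T)$ and $\max_j|\langle M\varepsilon,W^j\rangle|=O_p(\ln m/\sqrt T)$.

*Proof:* Given $\mathcal F_0$, the matrix $P$ is fixed, and the $\varepsilon_t$ are martingale differences with variance at most $2K$. Hence $E\|P\varepsilon\|^2\le2K\hat r$.

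Next,
$$E\exp\big(\|W^j\|_T^2/K\big)\le2,\qquad E\exp\big(\pm\sqrt T\langle\varepsilon,W^j\rangle-K\|W^j\|_T^2\big)\le1 .$$
The first bound is Jensen's inequality. The second follows by conditioning successively, with $c=\pm W_{t-1,j}/\sqrt T$. By Markov's inequality and a union bound, all $3m$ exponents are at most $\ln(4m)+x$ with probability at least $1-e^{-x}$. Thus
$$\max_j\|W^j\|_T^2=O_p(\ln m),\qquad \max_j|\langle\varepsilon,W^j\rangle|=O_p(\ln m/\sqrt T).$$
To finish, use $|\langle M\varepsilon,W^j\rangle|\le|\langle\varepsilon,W^j\rangle|+\|P\varepsilon\|_T\|W^j\|_T$. □

**Theorem 2**

*Proof:* Write $\lambda=\lambda_T$. We use two properties of the penalty:
$$\lambda\sqrt T/\ln m\to\infty,\qquad (r+s)\lambda\to0 . \tag{6}$$
The first holds because $\ln m\le3\ln(1+N)\ln(1+p)$ and $\sigma_T\ge\sigma_\varepsilon$. The second holds because $\lambda^2=O(\ln(1+T)^5\,T^{7a-1})$. In particular, $N>T$ implies $N\lambda\to\infty$. By Lemma 1, we may work on the event $\max_j|\langle M\varepsilon,W^j\rangle|\le\lambda/4$.

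Put
$$v=\hat B-B,\qquad e=\hat Z\hat\Omega-Z\Omega,\qquad \rho^2=\|MFA\|_T^2+\|P\varepsilon\|_T^2 .$$
By Theorem 1(d), Lemma 1 and A.3(c), $\rho^2=O_p(N^{-1}+T^{-1})$.

The factor coefficients are unpenalized, so the residual $\varepsilon-e$ is orthogonal to $\hat F$. That is, $Pe=P\varepsilon$. Compare $\hat\Omega$ in (1) with the true $B$ and the least squares factor coefficients for that $B$:
$$\|M(\varepsilon-e)\|_T^2+2\lambda\|\hat B\|_1\le\|M(\varepsilon+FA)\|_T^2+2\lambda\|B\|_1 .$$
Expand the squares, use $M(e+FA)=MWv$, and add $\|Pe\|_T^2=\|P\varepsilon\|_T^2$. The only noise term left is $2\langle M\varepsilon,Wv\rangle\le\lambda\|v\|_1/2$, so
$$\|e\|_T^2\le\rho^2+\tfrac12\lambda\|v\|_1+2\lambda\big(\|B\|_1-\|\hat B\|_1\big). \tag{7}$$

(a) Since $\|v\|_1\le\|B\|_1+\|\hat B\|_1$, inequality (7) gives $\|e\|_T^2\le\rho^2+\frac52\lambda\|B\|_1$. This proves (a).

(b) With probability tending to one, $PF=F-MF$ has rank $r$, and so it has the same column space as $\hat F$. Define $\alpha$ by $\hat F\hat A=PF(A+\alpha)$. Then
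$$F\alpha+Wv=e+MFA+MF\alpha . \tag{8}$$
Put $x=\theta\|\alpha\|_1+\|v_J\|_1$, $z=\|v_{J^c}\|_1$ and $k=\sqrt{r+s}/\kappa$. Because $\|B\|_1-\|\hat B\|_1\le\|v_J\|_1-z$, inequality (7) gives
$$\|e\|_T^2+\tfrac32\lambda z\le\rho^2+\tfrac52\lambda x . \tag{9}$$
By (2) and (8), $x\le z/3+k(\|e\|_T+\rho+\delta\|\alpha\|_1)$. Now $(k\delta)^2=(k^2\lambda)(\delta^2/\lambda)\xrightarrow{p}0$, so we may assume $k\delta\le\theta/12$. Absorbing the last term and multiplying by $3\lambda$ gives
$$\tfrac{11}4\lambda x\le\lambda z+3k\lambda(\|e\|_T+\rho). \tag{10}$$
Add (9) and (10), and use $3k\lambda(\|e\|_T+\rho)\le\frac12\|e\|_T^2+\rho^2+7k^2\lambda^2$. The result is
$$\tfrac12\|e\|_T^2+\tfrac14\lambda\big(\theta\|\alpha\|_1+\|v\|_1\big)\le2\rho^2+7k^2\lambda^2 .$$
Since $\rho^2/\lambda\xrightarrow{p}0$ and $k^2\lambda\to0$, both $\|\alpha\|_1$ and $\|\hat B-B\|_1$ tend to zero in probability.

Lastly, $\hat F(\hat A-A)=P(F-\hat F)A+PF\alpha$. By Theorem 1(b), the right side tends to zero in $\|\cdot\|_T$, and $\hat F'\hat F/T\xrightarrow{p}\Sigma$. Hence $\hat A-A\xrightarrow{p}0$. □

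### B Proofs for the examples

This appendix is not used in the proofs of the theorems.

Take $r=p=1$, and let $X_{it}=\Lambda_iF_t+\gamma X_{i,t-1}+u_{it}$ be stationary. All the variables $F_t$, $\varepsilon_t$ and $u_{it}$ are independent and centred Gaussian, with variances $1$, $1$ and $\tau_i$. For the parameters below, A.1–A.4 hold.

Each sample cross moment is a Gaussian quadratic form with variance $O(1/T)$. All moments of such a form are bounded by constant multiples of the corresponding powers of its $L_2$ norm (Janson (1997, Theorem 5.10)). Hence, when $N$ is polynomial in $T$, a union bound gives
$$\|Z\Delta\|_T^2=E(Z_t'\Delta)^2+o_p(1)\|\Delta\|_1^2\quad\text{uniformly in }\Delta. \tag{11}$$
Restricted eigenvalues of fixed order can therefore be checked in the population.

The *base model* has $N$ even, $\gamma=1/2$, $\Lambda_i=1$, $\tau_i=2+(-1)^i$ and $y_t=F_{t-1}+\varepsilon_t$. Counting only the contributions of $F_t$, $F_{t-2}$, $u_t$ and $\varepsilon_t$,
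$$E(\alpha F_t+w'X_t+cy_t)^2\ge(\alpha+\mathbf 1'w)^2+\tfrac1{16}(\mathbf 1'w)^2+\|w\|^2+c^2\ge\tfrac1{17}(\alpha^2+\|w\|^2+c^2).$$
So $\kappa_Z(d)$ and $\kappa_W(d)$ are bounded away from zero for each fixed $d$, with probability tending to one.

We also use the first-order condition of (1). The residual $\hat\varepsilon=y-\hat Z\hat\Omega$ satisfies $|\langle\hat\varepsilon,W^j\rangle|\le\lambda_T$ for all $j$.

**Proposition 1(A)**

*Proof:* Take the base model with $N\lambda_T\to0$, for example $N=2\lceil T^{1/4}\rceil$. Let $\zeta_i=(-1)^i$. The series $\zeta'X_t$ contains no factor and is independent of $y$. Its covariances with $\tilde X_{it}$ and $X_{it}$ are $\zeta_i\tau_i$ and $\frac43\zeta_i\tau_i$.

The sample cross moments of $X\zeta$ with $y$ and with the columns of $\tilde X$ and $W$ each have variance $O(N/T)$. There are $O(N)$ of them and $N^2/T\to0$, so they converge uniformly. By (5), $\|\hat\Lambda-\mathbf 1\|_1/N\xrightarrow{p}0$. Therefore
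$$\langle\hat F,X\zeta\rangle\xrightarrow{p}N^{-1}\textstyle\sum_i\zeta_i\tau_i=1,\qquad\langle y,X\zeta\rangle\xrightarrow{p}0,\qquad\max_j|\langle W^j,X\zeta\rangle|\le4+o_p(1).$$
The first-order condition gives $|\langle\hat\varepsilon,X\zeta\rangle|\le N\lambda_T\to0$, and hence
$$(1+o_p(1))|\hat A|\le(4+o_p(1))\|\hat B\|_1+o_p(1).$$
Since $A=1$ and $B=0$, the probability that $\|\hat\Omega-\Omega\|_1\le1/6$ tends to zero. □

**Proposition 1(B)**

*Proof:* Take $N=2T$, $\gamma=0$, $\Lambda_1=4$ and $\tau_1=0$, with $\Lambda_i=\tau_i=1$ for $i>1$. Let $y_t=X_{1,t-1}+\varepsilon_t$. Since $X_{1t}=4F_t$, the parameters $(A,B_1)=(0,1)$ and $(-4,2)$ generate the same data. Both have $s=1$.

Suppose that $|\Delta_j|=1$ and that the other entries of $\Delta$ have $L_1$ norm at most $3$. If $j=1$, the coefficient of $F_t$ in $W_t'\Delta$ has modulus at least $4-3$. Otherwise the innovation of the $j$th variable contributes variance one. By (11), $\kappa_W(1)\ge1-o_p(1)$. □

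**Proposition 1(C)**

*Proof:* Take the base model with $N=2T^6$. For $T/2\le t<T$, add to each $u_{it}$ an independent spike. It equals $T^{3/4}$ or $-T^{3/4}$ with probability $T^{-3}/2$ each, and zero otherwise.

Fourth moments stay bounded, so A.1–A.3 hold. A.3(b) even holds uniformly in the coordinates, because with probability tending to one no series has four spikes. The first half of the sample is unchanged, so the restricted eigenvalues stay bounded away from zero.

For each date $t\ge T/2$, consider the number of series whose only spike is a positive one at $t$. It is binomial with mean at least $T^3/2$. By Chebyshev's inequality, with probability tending to one there are $T^2$ such series for every such $t$, and also $T^2$ series without spikes. Choose them using only the spikes, and subtract the average of the second group from that of the first. The factor cancels, leaving the vector
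$$T^{3/4}\big(2^{t-h}\mathbf 1\{h\ge t\}\big)_h+g_t,\qquad E\|g_t\|_T^2=O(T^{-2}).$$
In particular, $\max_t\|g_t\|_T=O_p(T^{-1/2})$.

Index $\hat\varepsilon$ by the date of the regressors, and put $S_t=\sum_{h\ge t}2^{t-h}\hat\varepsilon_h$. Comparing $\hat\Omega$ with zero in (1) gives $\|\hat\varepsilon\|_T\le\|y\|_T=O_p(1)$. The first-order condition then gives
$$\max_{t\ge T/2}|S_t|\le T^{1/4}\big(2\lambda_T+O_p(T^{-1/2})\big)\xrightarrow{p}0 .$$
So $\hat\varepsilon_t=S_t-S_{t+1}/2$ vanishes uniformly on the second half of the sample. Consequently
$$\|\hat Z\hat\Omega-Z\Omega\|_T^2=\|\varepsilon-\hat\varepsilon\|_T^2\ge\tfrac12-o_p(1).\qquad\square$$

**The static case.** Suppose that $\Gamma=0$. Let $\Delta$ put weight one on $F^1$ and weights $-\Lambda^1/N$ on the current values of $X$. The latter weights have $L_1$ norm at most $1+o(1)$, so $\Delta$ lies in the cone. But $\|Z\Delta\|_T\xrightarrow{p}0$ by A.1(b) and A.2. Hence $\kappa_Z(s+r)\xrightarrow{p}0$.

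In contrast, take the base model with $\gamma=0$ and $N$ polynomial in $T$, and let $J$ be any set of fixed size $s$. Put $n^2=E(\alpha F_t+v'W_t)^2$. Then $|\alpha|\le\|v\|_1+n$ and $\|v_J\|_1\le\sqrt s\,n$, so
$$\tfrac14|\alpha|+\tfrac32\|v_J\|_1\le\tfrac14\|v_{J^c}\|_1+\big(\tfrac14+\tfrac74\sqrt s\big)n .$$
By (11), $n\le\|F\alpha+Wv\|_T+o_p(1)(|\alpha|+\|v\|_1)$. Thus RE holds with $\theta=1/6$.
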